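# The Capacity Region of the Three User-Pair Linear Deterministic Interference Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the exact capacity region of the three user-pair linear deterministic (shift) interference channel, for all values of its nine integer gains and over every finite field. The region is given by an explicit linear program, and zero-error linear codes approach each of its points. The main ingredient is a family of bounds attached to "echoes": chains of cross links that lead from a sender to its own receiver with exactly the shift of the direct link. The same program gives the capacity region for any number of pairs if each pair has at most one echo. Two consequences follow. Unlike the two-pair sum capacity, the three-pair sum capacity is not described by finitely many affine functions of the gains. Also, the three-pair Gaussian channel with gains exactly $Q^{n_{ij}}$ has the deterministic capacity region, scaled by $\log Q$, to within a gap that depends on the integers $n_{ij}$ but not on $Q$.**

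## I. Introduction

The linear deterministic model [1] describes a wireless network by shifts and finite-field additions. For two user-pairs its capacity region follows from [2], and it explains the approximate capacity of the Gaussian interference channel [3]. With a third pair, interfering signals can align, and capacity results have been confined to special families. These include many-to-one and one-to-many channels [4], the fully symmetric channel [5], particular alignment examples [6], channels in which interference is best treated as noise [7], and symmetric injective channels, where alignment is excluded by assumption [8]. An inner bound for three pairs is given in [9].

Our starting point is the work of Bandemer, Vazquez-Vilar and El Gamal [10]. They found the sum capacity for most of a two-parameter family of cyclically symmetric channels, using a separate code in each of eighteen parameter regions. Here we drop the symmetry, allow all nine gains, and find the entire capacity region. To our knowledge this problem was open.

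The main difficulty is arithmetic. Aligning two senders at one receiver ties their codes together up to a shift, and these ties propagate through the network. If the accumulated shift equals that of a direct link, then perfect alignment would bury a desired signal in its own interference. Such a chain can circle the three pairs arbitrarily many times. We find its exact cost, for nonlinear as well as linear codes.

Several earlier ideas enter the proof. Echoes are a multilevel counterpart of the alignment chains and internal conflicts of topological interference management [11]. Level-by-level accounting of interference appears in [4]. Sumset inequalities were used for interference converses in [12], and our Lemma 1 is a level-dependent form of the entropy inequality for sums in [13], [14]. Our codes unfold the network in time, in a way that resembles alignment by delays [15], and then use generic matrices and disjoint paths as in network coding [16].

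## II. Channel definition

Let $\mathbb F$ be the field with $q$ elements. There are $K$ user-pairs, and the gain from sender $j$ to receiver $i$ is $n_{ij}\in\{0,\dots,N\}$. Input $X_j$ has pipes $X_j(\ell)\in\mathbb F$ at the *levels* $-N<\ell\le0$, where level $0$ is the top. We set $X_j(\ell)=0$ at all other levels. The channel is memoryless, with outputs
$$Y_i(\ell)=\sum_{j=1}^K X_j(\ell-n_{ij}),\qquad 1\le \ell\le N. \tag{1}$$
Sender $i$ has an independent message for receiver $i$. The capacity region $\mathcal C$ is defined as usual, with vanishing average error probability and rates in $q$-ary symbols per channel use.

*Remark 1:* The channel of [10] has $q=2$ and gains $n_{ii}=N_0$, $n_{i,i+1}=\alpha N_0$, $n_{i,i-1}=\beta N_0$. There, each input is also confined to its top $N_0$ pipes. We use the standard model [1], which has no such restriction.

The main result requires three definitions.

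*Profiles.* A profile consists of functions $x_j,u_i:\mathbb Z\to[0,1]$ such that
$$\begin{gathered}x_j(\ell)=0 \text{ unless } -N<\ell\le0,\qquad u_i(\ell)=1\text{ for }\ell\le0,\qquad u_i(\ell)=0\text{ for }\ell>N,\\ x_j(\ell-n_{ij})\le u_i(\ell)\quad\text{for all }\ell\text{ and all } j\ne i.\end{gathered}\tag{2}$$
Informally, $x_j(\ell)$ is the fraction of level $\ell$ used by sender $j$, and $u_i(\ell)$ is the fraction lost to interference or noise at receiver $i$. For any function $z$, write $z(a,b]=\sum_{a<\ell\le b}z(\ell)$.

*Echoes.* The graph $\Gamma$ has vertices $t_{j,h}$ and $r_{i,h}$ for all senders $j$, receivers $i$ and *heights* $h\in\mathbb Z$. It joins $t_{j,h}$ to $r_{i,h+n_{ij}}$ whenever $i\neq j$ and $n_{ij}>0$. An *echo* of pair $i$ is a path in $\Gamma$, without repeated vertices, from $t_{i,-n_{ii}}$ to $r_{i,0}$. Its length is odd and at least $3$.

A profile assigns to each vertex $v$ a function $z_v$. We set $z_v(\ell)=x_j(\ell+h)$ for $v=t_{j,h}$ and $z_v(\ell)=u_i(\ell+h)$ for $v=r_{i,h}$. By (2), $z_t\le z_r$ on every edge $\{t,r\}$.

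*Cuts.* When discussing pair $i$, write $\nu=n_{ii}$. For integers $0\le a\le b\le\nu$, define
$$z^{a,b}(\ell)=\begin{cases}1&\ell\le a\\ z(\ell)&a<\ell\le b\\0&\ell>b,\end{cases}\qquad\qquad \delta(w,w')=\sum_{\ell=1}^{\nu}\big(w(\ell)-w'(\ell)\big)^+ .$$
The function $\delta$ obeys the triangle inequality.

## III. Main Result

Let $\mathcal P$ be the set of nonnegative rate tuples for which some profile satisfies the following conditions for every pair $i$. First,
$$R_i\le \sum_{a<\ell\le\nu}x_i(\ell-\nu)+\sum_{0<\ell\le a}\big(1-u_i(\ell)\big),\qquad 0\le a\le\nu. \tag{3}$$
Second, for every echo $v_0,\dots,v_d$ of pair $i$ and all integers $0\le a_k\le b_k\le\nu$,
$$R_i\le\sum_{k=1}^d\delta(w_{k-1},w_k), \tag{4}$$
where $w_0=z_{v_0}$, $w_d=z_{v_d}$, and $w_k=z_{v_k}^{a_k,b_k}$ for $0<k<d$.

These conditions are linear, because (2) fixes the sign of every difference in (4). So $\mathcal P$ is a rational polytope whenever there are finitely many echoes.

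***Theorem 1:*** *For $K=3$, all gains, and every finite field, $\mathcal C=\mathcal P$. Zero-error linear codes approach every point of $\mathcal C$.*

***Theorem 2:*** *For every $K$, $\mathcal C\subseteq\mathcal P$. If each pair has at most one echo, then $\mathcal C=\mathcal P$, and zero-error linear codes again suffice.*

*Remark 2:* Consider the bipartite graph of nonzero cross links. Suppose each of its components is a tree, or has a single cycle along which the alternating sum of the gains is nonzero. A cycle of $\Gamma$ would have to wind around such a cycle, which changes the height. Hence $\Gamma$ is a forest and Theorem 2 gives $\mathcal C$. Wyner chains and even Wyner rings have no echoes, by parity. Thus Theorem 2 covers these with arbitrary gains, as well as all odd rings with $\sum_i n_{i,i+1}\ne\sum_i n_{i+1,i}$.

*Remark 3:* For $K=3$ the cross links lie on a hexagon. One turn around it changes the height by
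$$\Delta=n_{21}-n_{23}+n_{13}-n_{12}+n_{32}-n_{31}.$$
Each pair therefore has at most two echoes, of length $O(N)$. Minimizing (4) is a shortest-path problem with $O(N^2)$ states per step. With one potential variable per state, $\mathcal P$ is the projection of a linear program of size polynomial in $N$.

*Remark 4:* Theorem 1 fails for four pairs. If all gains equal $1$, the profile $x_j(0)=1/3$, $u_i(1)=2/3$ puts the symmetric rate $1/3$ in $\mathcal P$. But all outputs coincide, so the sum capacity is $1$.

Echoes of unbounded length are needed, as the first corollary shows.

***Corollary 1:*** *Let $K=3$ and fix an integer $\kappa\ge0$. Let $n_{11}=M+2\kappa+2$, $n_{21}=M+2$, $n_{22}=n_{33}=M+1$, and let the other gains equal $M$. As $M\to\infty$, the sum capacity is*
$$\frac{3\kappa+1}{2\kappa+1}\,M+O_\kappa(1).$$
*Consequently, there is no finite list of affine functions of the nine gains such that the sum capacity always equals one of them.*

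The same ratios occur as achievable degrees of freedom in [17]. Here they are limits on all codes.

Next consider the real Gaussian channel $Y_i=\sum_jQ^{n_{ij}}X_j+\text{noise}$, with unit noise variance, unit average input power, and real $Q\ge2$. Let $\mathcal C_Q$ be its capacity region in bits.

***Corollary 2:*** *Suppose that $K=3$, or that each pair has at most one echo. There is a constant $c$, depending only on $(n_{ij})$, such that if $R$ lies in either of $\mathcal C_Q$ and $(\log_2Q)\,\mathcal P$, then $\big((R_i-c)^+\big)_i$ lies in the other.*

After clearing denominators, this gives the generalized degrees of freedom region of every three-pair channel whose gains are exactly $\mathrm{SNR}^{\alpha_{ij}/2}$, with rational $\alpha_{ij}\ge0$.

## IV. Converse Proof

Fix a code. A signal $Z=(Z(\ell))_\ell$ now denotes a whole block, and information quantities are divided by the block length. Write $Z_{>a}=(Z(\ell))_{\ell>a}$. The *entropy function* of $Z$ is
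$$z(\ell)=H(Z_{>\ell-1}\mid Z_{>\ell})\in[0,1],$$
so that $z(a,b]=H(Z_{>a}\mid Z_{>b})$.

### A. One link of a chain

Call a function $f(a,b)$ on $0\le a\le b\le\nu$ *$z$-regular* if
$$f(a',b')\le f(a,b)+\delta(z^{a,b},z^{a',b'})$$
for all arguments. For independent signals $S$ and $Z$, define
$$f_Z(a,b)=I\big(S;\,(S+Z)_{>a},\,Z_{>b}\big).$$
The observation in this expression determines $S_{>b}$, and given $S$ it is equivalent to $Z_{>a}$. Therefore
$$f_Z(a,b)=H(S_{>b})+H\big((S+Z)_{>a}\mid S_{>b},Z_{>b}\big)-z(a,b]. \tag{5}$$

***Lemma 1:*** *Let $S,Z,V$ be independent, and let $Z'=Z+V$ have entropy function $z'$. Then*

1. $z\le z'$;
2. $f_Z$ *is $z$-regular;*
3. $f_{Z'}(a,b)\le f_Z(a,b)\le f_{Z'}(a,b)+(z'-z)(a,b]$.

*Proof:* Conditioning on $V$ gives the first claim.

For the second, $f_Z$ is nonincreasing in both arguments, and the chain rule gives
$$\begin{aligned}f_Z(a-1,b)-f_Z(a,b)&=I\big(S;(S+Z)_{>a-1}\mid (S+Z)_{>a},Z_{>b}\big)\le1-z(a),\\ f_Z(a,b-1)-f_Z(a,b)&\le H(Z_{>b-1}\mid Z_{>b})=z(b).\end{aligned}$$
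To pass from $(a,b)$ to $(a',b')$, first move to $(\max(a,a'),\max(b,b'))$. This does not increase $f_Z$, and it replaces $z^{a,b}$ by $\max(z^{a,b},z^{a',b'})$. Then lower the first argument to $a'$ and the second to $b'$, one unit at a time. Each step lowers this function at a single level and increases $f_Z$ by at most the same amount. These amounts total $\delta(z^{a,b},z^{a',b'})$.

For the third claim, revealing $V$ proves the left inequality. Conditioning on $V$ also gives
$$H\big((S+Z')_{>a}\mid S_{>b},Z'_{>b}\big)\ge H\big((S+Z)_{>a}\mid S_{>b},Z_{>b}\big),$$
and (5) then yields the right inequality. ∎

***Lemma 2:*** *Let $f$ be $z$-regular and $f'$ be $z'$-regular. Suppose $f'(a,b)\le f(a,b)+\delta(z^{a,b},z'^{\,a,b})$ for all $(a,b)$. Then, for all $(a,b)$ and $(a',b')$,*
$$f'(a',b')\le f(a,b)+\delta(z^{a,b},z'^{\,a',b'}).$$

*Proof:* Put $b''=\min(b,b')$ and $a''=\min(\max(a,a'),b'')$. The three hypotheses bound $f'(a',b')-f(a,b)$ by the sum of $\delta$ along the sequence
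$$z^{a,b},\quad z^{a'',b''},\quad z'^{\,a'',b''},\quad z'^{\,a',b'}.$$
At a given level, let $w$ and $w'$ be the first and last of these four values.

- For $\ell\le a''$, the values are $(w,1,1,w')$, with $w=1$ or $w'=1$.
- For $a''<\ell\le b''$, they are $(w,w,w',w')$.
- For $\ell>b''$, they are $(w,0,0,w')$, with $w=0$ or $w'=0$.

In each case the decreases add up to $(w-w')^+$. ∎

### B. The complete chain

Define
$$U_i(\ell)=\sum_{j\ne i}X_j(\ell-n_{ij})+E_i(\ell),$$
where the $E_i(\ell)$ are independent and uniform for $\ell\le0$, and zero for $\ell>0$. Let $x_j$ and $u_i$ be the entropy functions of $X_j$ and $U_i$. By Lemma 1, they satisfy (2).

Attach the signal $X_j(\cdot+h)$ to $t_{j,h}$ and the signal $U_i(\cdot+h)$ to $r_{i,h}$. The signal at $v$ then has entropy function $z_v$. On each edge, the receiver's signal is the sender's signal plus an independent term.

Fix $i$, and let $S$ be a copy of $X_i(\cdot-\nu)$ that is independent of everything else. Since $X_i$ and $U_i$ are independent,
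$$I(X_i;Y_i)\le f_{U_i}(0,\nu). \tag{6}$$
Regularity bounds the right side by $f_{U_i}(a,a)+\delta(u_i^{a,a},u_i)$. Since $f_{U_i}(a,a)=H(S_{>a})$, this is the right side of (3).

Now take an echo, with signals $Z_0,\dots,Z_d$ and entropy functions $z_0,\dots,z_d$. Put $f_k=f_{Z_k}$ for $k\ge2$, and
$$f_1(a,b)=H(S_{>b})=\delta(z_0,z_1^{a,b}).$$
The last equality holds because $z_0\le z_1$. By the triangle inequality, $f_1$ is $z_1$-regular.

The vertices $v_0$ and $v_2$ are distinct neighbors of $v_1$, so they belong to different senders. Thus $Z_1=Z_0+Z_2+V$ with three independent terms, and
$$\begin{aligned}H\big((S+Z_2)_{>a}\mid S_{>b},(Z_2)_{>b}\big)&\overset{(a)}{=}H\big((Z_1)_{>a}\mid (Z_0)_{>b},(Z_2)_{>b},V\big)\\&\overset{(b)}{\le} z_1(a,b].\end{aligned}$$
Here (a) holds because $(S,Z_2)$ and $(Z_0,Z_2)$ have the same law, and (b) holds because the conditioning determines $(Z_1)_{>b}$. By (5), we obtain the case $k=2$ of
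$$f_k(a,b)\le f_{k-1}(a,b)+\delta(z_{k-1}^{a,b},z_k^{a,b}).$$
For $k>2$, this inequality is the third claim of Lemma 1, used in the direction appropriate to the edge.

Apply Lemma 2 for $k=2,\dots,d$, with $(a_d,b_d)=(0,\nu)$. Together with (6), this gives
$$I(X_i;Y_i)\le f_d(0,\nu)\le\sum_{k=1}^d\delta(w_{k-1},w_k).$$
Finally, the set of profiles is compact. Along a sequence of codes with vanishing error probability, take a convergent subsequence of profiles. By Fano's inequality, its limit satisfies (3) and (4). Hence $\mathcal C\subseteq\mathcal P$.

## V. Achievability proof

In the cases to be proved there are finitely many echoes. It therefore suffices to treat a rational rate tuple with a rational profile. Let $m$ be a common denominator.

### A. Unfolding the channel

Fix a large integer $L$. A *position* is a pair $(\ell,s)$, with level $-L<\ell\le N$ and $1\le s\le m$. Let $A$ be the vector space over the algebraic closure of $\mathbb F$ with one basis vector $e_\pi$ for each position $\pi$. Write $\langle O\rangle$ for the span of a set of positions, and $A_{\le\ell}$ for the span of all positions at levels up to $\ell$.

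An *assignment* is a family of subspaces $\mathcal V_v\subseteq A$, one for each vertex of $\Gamma$, such that
$$\mathcal V_{t_{j,h}}\subseteq A_{\le-h},\qquad \mathcal V_{r_{i,h}}\supseteq A_{\le-h},\qquad \mathcal V_t\subseteq\mathcal V_r\ \text{ on every edge}. \tag{7}$$
For $1\le h\le L$, *copy* $h$ of pair $i$ consists of the vertices $t=t_{i,h-n_{ii}}$ and $r=r_{i,h}$. Its *value* is the dimension of $\mathcal V_t$ modulo $\mathcal V_r$. Its *window* is the set of levels $-h<\ell\le n_{ii}-h$. Conditions (3) and (4), translated by $h$, are statements about this window.

***Lemma 3:*** *If every copy of every pair $i$ has value at least $mR_i$, then a zero-error linear code achieves the rates $\frac{L}{L+N}R_i$.*

*Proof:* The finitely many subspaces belonging to the copies are defined over a finite extension of $\mathbb F$. If its degree is $e$, then $e$ uses of (1) form one use of (1) over the extension. So we may work over that field.

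Each copy encodes $mR_i$ symbols into a subspace of $\mathcal V_t$ that meets $\mathcal V_r$ only in zero. Let $\xi_{j,h}$ be the resulting vector at $t_{j,h}$, and set it to zero at vertices belonging to no copy. Write $\xi_{j,h}(\tau)$ for its $m$ coordinates at level $\tau$.

Use one time slot of $m$ channel uses for each $-L<\tau\le N$. In slot $\tau$, sender $j$ puts $\xi_{j,p-\tau}(\tau)$ on pipe $p$, for $-N<p\le0$. By (7), the same expression vanishes for $p>0$. Hence receiver $i$ sees $\sum_j\xi_{j,p-\tau-n_{ij}}(\tau)$ on output pipe $p$, and this sum vanishes for $p>N$.

Collecting the outputs with $p-\tau=h$, receiver $i$ learns
$$\sum_j\xi_{j,h-n_{ij}}\quad\text{modulo }A_{\le-h}.$$
By (7), both $A_{\le -h}$ and all terms with $j\ne i$ lie in $\mathcal V_{r_{i,h}}$, including the terms with $n_{ij}=0$. So every copy is decoded. ∎

It remains to construct such an assignment for every $L$. The *standard set* of a vertex is
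$$O_v=\{(\ell,s):s\le m z_v(\ell)\}.$$
The spaces $\langle O_v\rangle$ satisfy (7), but their values may be too small. We will move them by the group $G$ of invertible linear maps that preserve every $A_{\le\ell}$. Let $G(O)$ be the subgroup that also preserves $\langle O\rangle$.

### B. A rank bound

For a set $O$ of positions, let $O^{a,b}$ consist of all positions at levels up to $a$, together with those of $O$ at levels up to $b$.

***Lemma 4:*** *For any sets $O_0,\dots,O_d$ of positions, there are $g_k\in G(O_k)$ such that the dimension of $g_{d-1}\cdots g_1\langle O_0\rangle$ modulo $\langle O_d\rangle$ is at least*
$$\min\sum_{k=1}^d|W_{k-1}\setminus W_k|. \tag{8}$$
*Here $W_0=O_0$, $W_d=O_d$, and the minimum is over $W_k=O_k^{a_k,b_k}$ with $a_k\le b_k$.*

*Proof:* Form a directed graph with layers $1,\dots,d$, each a copy of the set of positions. Join $\pi$ in layer $k$ to $\pi'$ in layer $k+1$ if the level of $\pi'$ is at most that of $\pi$, unless $\pi\in O_k$ and $\pi'\notin O_k$. The sources are $O_0$ in layer $1$. The sinks are the complement of $O_d$ in layer $d$.

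Let $\rho$ be the largest number of vertex-disjoint paths from sources to sinks. These paths define $0/1$ matrices, supported on the arcs, whose product has rank $\rho$ from $\langle O_0\rangle$ to $A/\langle O_d\rangle$. The matrices supported on the arcs leaving layer $k$ form a linear space containing the identity. Its invertible elements are Zariski dense, and they are exactly $G(O_k)$. Hence rank at least $\rho$ is attained with $g_k\in G(O_k)$.

By Menger's theorem, some set $D$ of $\rho$ vertices separates the sources from the sinks. Let $D_k$ be its part in layer $k$, and let $P_k$ be the part of layer $k$ that is still reachable after deleting $D$.

For $0<k<d$, let $W_k$ be the set of out-neighbors of $P_k$. Then $W_k=O_k^{a_k,b_k}$, where $a_k$ and $b_k$ are the highest levels in $P_k\setminus O_k$ and $P_k$, taken to be $-L$ for an empty set. For every $1\le k\le d$ we have $W_{k-1}\setminus D_k=P_k\subseteq W_k$. Thus $W_{k-1}\setminus W_k\subseteq D_k$, and (8) is at most $\rho$. ∎

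We use Lemma 4 in two ways. In both, we bound (8) from below by counting only positions in the window of a copy $(t,r)$ of pair $i$.

*1. Along an echo:* Take the standard sets along the translated echo. At each level, every $W_k$ is an initial segment of $\{1,\dots,m\}$. After truncating $a_k$ and $b_k$ to the window, the count is $m$ times the right side of (4). So (8) is at least $mR_i$.

*2. Without a chain:* Take $d=2$ and $(O_0,O_1,O_2)=(O_t,\emptyset,O_r)$. The count is $m$ times the right side of (3). So for some $g\in G$, the space $g\langle O_t\rangle$ has dimension at least $mR_i$ modulo $\langle O_r\rangle$.

### C. At most one echo per pair

If a pair has a unique echo, then every edge of that echo is a bridge of $\Gamma$. The same is true of its translates.

For each bridge $e$ and each of its ends $v$, introduce a parameter $g_{e,v}\in G(O_v)$. For all other edges, put $g_{e,v}=1$. In each component, choose a root and a further parameter $\Phi_{\rm root}\in G$. No bridge lies on a cycle, so these parameters determine maps $\Phi_v\in G$ satisfying
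$$\Phi_vg_{e,v}=\Phi_{v'}g_{e,v'}=:\Phi_e\qquad\text{on every edge } e=\{v,v'\}.$$
Set $\mathcal V_v=\Phi_v\langle O_v\rangle$. The two spaces on an edge $e$ are images of nested standard spaces under the same map $\Phi_e$. Hence (7) holds for all parameter values.

Consider a copy whose echo has edges $e_1,\dots,e_d$. Its value is the dimension of $\Phi_{e_d}^{-1}\Phi_{e_1}\langle O_{v_0}\rangle$ modulo $\langle O_{v_d}\rangle$. Moreover,
$$\Phi_{e_d}^{-1}\Phi_{e_1}=g_{d-1}\cdots g_1,\qquad g_k=g_{e_{k+1},v_k}^{-1}\,g_{e_k,v_k},$$
and the $g_k\in G(O_{v_k})$ can be chosen freely. By the first use of Lemma 4, some parameters give this copy value at least $mR_i$.

If a copy has no echo, its two vertices lie in different components. Then $\Phi_r^{-1}\Phi_t$ ranges over all of $G$, and the second use of Lemma 4 gives the same conclusion.

There are finitely many copies, and they involve finitely many parameters. These range over a nonempty Zariski-open subset of an affine space. Each requirement on a value is a nonempty open condition, so all of them can be met at once. Lemma 3 with $L\to\infty$ completes the proof of Theorem 2.

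### D. Three pairs

If a cross gain is zero or $\Delta\ne0$, then $\Gamma$ is a forest and Theorem 2 applies. Otherwise there are integers $\sigma_j,\rho_i$ such that $n_{ij}=\sigma_j-\rho_i$ for all $i\ne j$, and $\Gamma$ is a disjoint union of hexagons. Pair $i$ then has two echoes if $n_{ii}=\sigma_i-\rho_i$, and none otherwise. If no pair has echoes, Theorem 2 applies again. Two cases remain.

*Case 1: At least two pairs have echoes.* Say these include pairs $1$ and $2$, with $\rho_1\le\rho_2$. Then $n_{1j}-n_{2j}$ is a nonnegative constant, so $Y_2$ is a function of $Y_1$.

Replace $n_{12}$ by $0$. This only removes constraints from $\mathcal P$, and it makes $\Gamma$ a forest. So the modified channel achieves every point of the original $\mathcal P$. Its codes also work in the original channel: receiver $1$ computes $Y_2$, decodes message $2$, and subtracts its contribution.

*Case 2: Only pair $1$ has echoes.* Both of its echoes must now be served by one code. Consider a hexagon containing a copy of pair $1$. Denote its vertices by $t_j,r_i$ and their standard sets by $T_j,I_i$, so that $T_j\subseteq I_i$ for $i\ne j$. Call a position in the window of this copy

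- *clean* if it lies outside $T_2\cup T_3$;
- *covered* if it lies in $I_2\cap I_3$;
- *red* if it lies in $I_3\setminus T_2$;
- *blue* if it lies in $I_2\setminus T_3$.

Every colored position is clean or covered. A position is both clean and covered exactly when it has both colors. We call such positions *free*.

Apply (4) to the echo $t_1,r_3,t_2,r_1$, with the same $(a,b)$ at both inner vertices. Positions of $T_1$ are covered, and positions outside $I_1$ are clean. Hence, for all $a\le b$,
$$mR_1\le\#\{\text{clean, level}\le a\}+\#\{\text{red, level in }(a,b]\}+\#\{\text{covered, level}>b\}. \tag{9}$$
The other echo gives (9) with blue in place of red.

Each free position is counted exactly once in (9). Set the free positions aside, and let $\omega$ be $mR_1$ minus their number, or $0$ if this is negative. The remaining positions satisfy (9), for both colors, with $\omega$ on the left.

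A *cell* is a set of non-free positions containing a clean $\alpha$, a covered $\beta$, a red $\gamma$ and a blue $\gamma'$, where the levels of $\gamma$ and $\gamma'$ are at least that of $\alpha$ and at most that of $\beta$. The colored positions may coincide with $\alpha$ or $\beta$.

***Lemma 5:*** *There are $\omega$ pairwise disjoint cells.*

*Proof:* Arrange the clean, red and covered positions in three layers, with arcs toward equal or higher levels. Given a set separating the first layer from the third, choose $a$ maximal such that it contains all clean positions up to level $a$. Choose $b$ minimal such that it contains all covered positions above level $b$.

If $a<b$, the set must also contain every red position in $(a,b]$, so its size is at least $\omega$ by (9). If $a\ge b$, the same follows from (9) at $(b,b)$. Menger's theorem thus gives $\omega$ triples (clean, red, covered) with nondecreasing levels, in which no position occurs twice in the same role.

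Remove the color from all red positions not used in the red role. Do the same for blue. For every $\ell$, there are now at most as many red as clean positions up to level $\ell$. Likewise, there are at most as many blue as covered positions from level $\ell$ upward. Canceling common terms gives
$$\begin{aligned}\#\text{covered red}-\#\text{clean blue}&\le\#\text{clean uncolored}&&\text{at levels}\le\ell,\\ \#\text{clean blue}-\#\text{covered red}&\le\#\text{covered uncolored}&&\text{at levels}\ge\ell.\end{aligned}\tag{10}$$
The same inequalities hold with the colors exchanged.

List the clean blue and covered red positions by increasing level, with clean ones first within a level. Read them as opening and closing parentheses, respectively, and match them in the usual way. Each matched pair is a cell.

Let $o_1,o_2,\dots$ be the clean uncolored positions from the bottom up, and let $\eta_1,\eta_2,\dots$ be the covered uncolored positions from the top down. The number of unmatched closing parentheses up to level $\ell$ is the largest excess of closing over opening parentheses in a prefix of that part of the list. This maximum occurs at a level boundary.

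By (10), the $k$th lowest unmatched covered red position is therefore no lower than $o_k$, which in particular exists. Symmetrically, the $k$th highest unmatched clean blue position is no higher than $\eta_k$. Repeat the construction with the colors exchanged.

Let $\mu,\mu'$ count the unmatched covered red and covered blue positions. Let $\lambda,\lambda'$ count the unmatched clean red and clean blue positions. The number of cells still needed is $\mu+\lambda=\mu'+\lambda'$. By symmetry, assume $\mu\ge\mu'$, and form cells as follows.

- For $k\le\mu'$, join $o_k$ with the $k$th lowest unmatched covered position of each color.
- For $k\le\lambda$, join $\eta_k$ with the $k$th highest unmatched clean position of each color.
- There remain $\mu-\mu'$ covered red positions, each with its own $o_k$, and equally many clean blue positions, each with its own $\eta_k$. Pair these off arbitrarily. Each resulting set of four has a clean position at its lowest level and a covered one at its highest.

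These $\mu'+\lambda+(\mu-\mu')$ cells are disjoint from each other and from the matched pairs. ∎

We now define the assignment on the hexagon. Sender $1$ uses each free position once, and repeats one symbol at the two ends of each cell, much like the twins of [10]. That is, $\mathcal V_{t_1}$ is spanned by the $e_\pi$ with $\pi$ free and the vectors $e_\beta+e_\alpha$. Let $\mathcal V_{r_1}$ consist of all vectors that vanish at the free positions and at the $\alpha$ of every cell. This copy of pair $1$ has value at least $mR_1$.

Define $g,g'\in G$ on each cell by
$$ge_\pi=e_\pi+e_\alpha\quad\text{for }\pi\in\{\beta,\gamma\}\setminus\{\alpha\},\qquad\qquad g'e_\beta=e_\beta-e_\gamma\quad\text{if }\beta\in T_2,$$
and let them fix all other basis vectors. Since $\beta\in T_2$ implies $\beta\ne\gamma$, both maps are invertible. Put
$$\mathcal V_{r_3}=g\langle I_3\rangle,\qquad \mathcal V_{t_2}=gg'\langle T_2\rangle.$$
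We check the three edges of the red echo.

- $\mathcal V_{t_1}\subseteq\mathcal V_{r_3}$, because every $\beta$ and every free position lies in $I_3$.
- $\mathcal V_{t_2}\subseteq\mathcal V_{r_3}$, because $T_2\subseteq I_3$ and every $\gamma$ lies in $I_3$.
- $\mathcal V_{t_2}\subseteq\mathcal V_{r_1}$. Indeed, $T_2$ contains no $\alpha$, no $\gamma$ and no free position. So $gg'$ fixes its basis vectors except the $e_\beta$. These become $e_\beta-e_\gamma$ if $\gamma\ne\alpha$, and $e_\beta$ if $\gamma=\alpha$.

Define $\mathcal V_{r_2}$ and $\mathcal V_{t_3}$ in the same way, using $\gamma'$, $I_2$ and $T_3$. On hexagons containing no copy of pair $1$, use the standard spaces. The result satisfies (7).

Finally, apply a separate element of $G$ to each hexagon. This preserves (7) and the values of pair $1$. Each copy of pair $2$ or $3$ has its vertices in different hexagons, and its two spaces are images of standard spaces under $G$. By the second use of Lemma 4, its required value is a nonempty open condition. As before, all these conditions can be met at once. Lemma 3 completes the proof of Theorem 1.

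## VI. Proofs of the corollaries

### A. Corollary 1

Here $\Delta=2$, and we take $N=n_{11}$. Every path from a sender vertex to a receiver vertex changes the height by $M$ modulo $2$, so pairs $2$ and $3$ have no echo.

The echo of pair $1$ has length $6\kappa+3$. It steps from receiver $2$ to sender $3$ exactly $\kappa+1$ times. It steps from receiver $1$ to sender $2$, and from receiver $3$ to sender $1$, exactly $\kappa$ times each. Its receiver vertices have height $O_\kappa(1)$, and its sender vertices have height $-M+O_\kappa(1)$.

Let $\bar x_j=x_j(-N,0]$ and $\bar u_i=u_i(0,N]$. Then (3) gives $\bar x_j\ge R_j$ and $\bar u_i\le M-R_i+O_\kappa(1)$. Taking all $(a_k,b_k)=(0,\nu)$ in (4) gives
$$R_1\le(\kappa+1)(\bar u_2-\bar x_3)+\kappa(\bar u_1-\bar x_2)+\kappa(\bar u_3-\bar x_1)+O_\kappa(1).$$
Together these yield $(2\kappa+1)(R_1+R_2+R_3)\le(3\kappa+1)M+O_\kappa(1)$.

For the lower bound, let $\theta=\frac{3\kappa+1}{3(2\kappa+1)}<\frac12$. Take $x_j=\theta$ on $(-N,0]$ and $u_i=1-\theta$ on $(0,N]$. The right side of (3) is at least $\theta M$.

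At all but $O_\kappa(1)$ levels, the values $z_v(\ell)$ along the echo alternate between $\theta$ and $1-\theta$. Such a level contributes at least $\theta$ to (4) if some $w_k$ equals $0$ or $1$ there. Otherwise it contributes $(3\kappa+1)(1-2\theta)=\theta$. So all three pairs achieve $\theta M-O_\kappa(1)$.

Suppose a finite list of affine functions described the sum capacity. For each $\kappa$, one of them would be used for infinitely many $M$. Its slope in the all-ones direction would be $(3\kappa+1)/(2\kappa+1)$. These slopes are all distinct, which is a contradiction.

### B. Corollary 2

All constants below depend only on the gains.

*Converse.* Replace each input by $\tilde X_j=Q^{-N}\lfloor Q^NX_j\rfloor$. Let $U_i=\sum_{j\ne i}Q^{n_{ij}}\tilde X_j+E_i$, where $E_i$ has independent coordinates uniform on $[0,1]$. Attach $Q^{-h}\tilde X_j$ to $t_{j,h}$ and $Q^{-h}U_i$ to $r_{i,h}$. For a real signal, define $Z_{>a}=\lfloor Z/Q^a\rfloor$ coordinatewise. Measure information per channel use in base $Q$, and put $\varepsilon=1/\log_2Q$.

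The variable $\tilde Y_i=(Q^{n_{ii}}\tilde X_i+U_i)_{>0}$ differs from $Y_i$ by the Gaussian noise plus a bounded term. So
$$I(X_i;Y_i\mid\tilde Y_i)\le h(Y_i-\tilde Y_i)-h(\text{noise})=O(\varepsilon),$$
where $h$ is differential entropy. Thus (6) holds up to $O(\varepsilon)$.

Apart from independence and the boundary values in (2), Section IV uses only three properties of truncation. Each now holds up to $O(\varepsilon)$.

1. For $a\le b$, $Z_{>a}$ leaves at most two choices per coordinate for $Z_{>b}$.
2. Any two of $Z_{>a}$, $V_{>a}$ and $(Z+V)_{>a}$ leave at most two choices per coordinate for the third.
3. $Z_{>a}$ leaves at most $Q+2$ choices per coordinate for $Z_{>a-1}$.

The boundary values also hold up to $O(\varepsilon)$. An integer vector with bounded average second moment has $O(1)$ bits of entropy per coordinate. This controls the truncations of $\tilde X_j$ at levels $a\ge0$, and those of $U_i$ at levels $a\ge N$. Quantization gives $x_j(\ell)=0$ for $\ell\le-N$. The first claim of Lemma 1, applied with $Z=E_i$, gives $u_i(\ell)\ge1-O(\varepsilon)$ for $\ell\le0$.

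There are finitely many echoes, so Section IV uses these facts a bounded number of times. Hence the rates $R_i/\log_2Q$ and the entropy functions satisfy (2)–(4) up to $O(\varepsilon)$. Clip the functions to $[0,1]$, impose the boundary values, and raise each $u_i$ as far as (2) requires. This changes every entry by $O(\varepsilon)$ and produces a profile, which proves the converse.

*Achievability.* We use digit expansions as in [5], [6]. We may assume $Q\ge8K$, since smaller $Q$ can be absorbed in $c$. Choose a prime $p$ with $Q/(8K)\le p\le Q/(4K)$. Represent the pipes of the deterministic channel over $\mathbb F_p$ by digits in $\{0,\dots,p-1\}$, and transmit $\sum_\ell X_j(\ell)Q^{\ell-1}\in[0,1]$.

The noiseless output is $\sum_\ell D_i(\ell)Q^{\ell-1}$, where the integer digit sums $D_i(\ell)$ lie in $[0,Q/4)$. The terms with $\ell\le0$ total at most $1$. Distinct tuples $(D_i(1),\dots,D_i(N))$ give values of the remaining sum that are at least $1/2$ apart. Given $Y_i$, this tuple is thus determined by an integer of bounded second moment, so it has $O(1)$ bits of conditional entropy. Reduced modulo $p$, it is the deterministic output.

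Since $\mathcal P$ does not depend on the field, every $R\in\mathcal P$ is approached by zero-error codes over $\mathbb F_p$. Their codewords give independent block inputs with
$$I(X_i;Y_i)\ge R_i\log_2p-O(1)=R_i\log_2Q-O(1)$$
bits per channel use. Independent random outer codes over these blocks achieve these rates. ∎
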